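# Optimal Word Length for Round-to-Nearest Gradients in Nearly Orthogonal CP Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixed-precision CP decomposition of Yang, Shan and Zhang forms each gradient by multiplying a rounded residual with a rounded Khatri–Rao product. We determine, up to an additive constant, how many bits these operands need in the worst case. We consider tensors of fixed order $m\ge3$ and dimensions at most $r^2$ that have an exact decomposition with at most $r$ terms and nearly orthonormal factor matrices. Each operand is scaled by its largest entry and rounded to nearest without clipping, and all other arithmetic is exact. Over all number formats, the least word length that guarantees local convergence of full-gradient descent is $\frac14\log_2r+\log_2\log_2r+O(1)$, and floating point attains it. For integer formats and factors with uniformly small entries, it is $\frac12\log_2r+O(1)$. The lower bounds come from open sets of decompositions on which the iterates move straight away from the solution for every learning-rate schedule. The floating-point upper bound halves the number of significant digits required by the usual normwise analysis. It rests on a decay estimate for the singular values of the rounding error of a rank-one matrix.

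**Key words.** Tensor decomposition, mixed-precision optimization, number formats, lower bounds.

**MSC codes.** 15A69, 65G50, 90C26

## 1. Introduction

The CANDECOMP/PARAFAC (CP) decomposition writes a tensor as a sum of rank-one terms and is a basic tool in data analysis and scientific computing [6]. Gradient methods for it spend most of their time on one matrix product, that of the unfolded residual with a Khatri–Rao product of factor matrices. Yang, Shan and Zhang [15] round both operands to short integers and report large savings in time and energy. They prove local linear convergence, up to a noise level, assuming that the rounding bias is smaller than the gradient [15, Assumption 4.7]. Unbiased stochastic rounding satisfies this assumption. Their experiments, however, round to nearest. There, 4-bit and 8-bit integers work, while 2-bit integers fail as the rank grows. This leaves open how the word length must depend on the rank, and whether another format can do better.

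Earlier work treats related questions. Local convergence for incoherent CP decompositions is known in exact arithmetic [14]. Rounding errors in gradient methods, mainly stochastic ones, are analyzed in [11, 13], and an inexact transpose is known to be able to destroy the convergence of least-squares iterations [3]. Ordentlich and Polyanskiy [9] study the distortion of a single unstructured matrix product, where deterministic quantizers suffer from aligned errors. Liu [8] determines the precision that algebraic formulas need for a given output accuracy. For our problem, the usual normwise analysis [4] bounds the rounding error of the Khatri–Rao product by about $u\sqrt r$, where $u$ is the unit roundoff. It therefore asks for $\frac12\log_2r$ significant digits. We know of no better worst-case guarantee, and of no lower bound that covers all formats.

In this paper we find the optimal word length for nearly orthogonal decompositions of order $m\ge3$, with rounding to nearest and one scale per operand. The contributions are as follows.

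- We construct well-conditioned rank-$r$ decompositions that repel the iterates. For every unclipped format with fewer than $\frac14\log_2r+\log_2\log_2r-O(1)$ bits there is such an example of rank at most $r$. It defeats both the SignSGD update and the SGD update of [15], for all learning rates.
- We prove that floating point with $\frac14\log_2r+O(1)$ significant digits gives local linear convergence at a rate independent of rank and dimension. When the dimensions are polynomial in $r$, the total word length matches the lower bound up to an additive constant.
- We show that unclipped integers need $\frac12\log_2r-O(1)$ bits, asymptotically twice the optimum. This is sharp when the factor entries are uniformly small.

We remark that these are worst-case, local results with unoptimized constants, and that they do not concern stochastic rounding. All arithmetic other than the rounding of the two operands is taken to be exact. The upper bounds use full gradients and update all rows of the factors. The lower bounds also hold with the frozen rows of [15], and Remark A.3 gives a finite-horizon version for sampled blocks.

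## 2. Preliminary

### Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $\|\cdot\|_1$ for the sum of the absolute entries. For a matrix, $\|\cdot\|_2$ is the spectral norm and $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values, padded with zeros. The order $m\ge3$ is fixed. The positive constants $c,C$ depend only on $m$ and may change from line to line. The same holds for $O(\cdot)$ unless we say otherwise.

### 2.1. Tensors

Let $\Theta=(U_1,\dots,U_m)$ with $U_k\in\mathbb R^{N_k\times r}$, and put $N=N_1\cdots N_m$. We write
$$[\![\Theta]\!]=\sum_{l=1}^rU_1(:,l)\circ\cdots\circ U_m(:,l),\qquad V_k=\odot_{j\ne k}U_j,$$
so that the mode-$k$ unfolding is $[\![\Theta]\!]_{[k]}=U_kV_k^T$. The columns of a Khatri–Rao product are columns of the corresponding Kronecker product. Hence its spectral norm is at most the product of the spectral norms of its factors.

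We call $\Theta$ **$\epsilon$-orthogonal** if $\|U_k^TU_k-I\|_2\le\epsilon$ for all $k$. For $\epsilon\le1$ this implies $\|V_k^TV_k-I\|_2\le C\epsilon$. We call $\Theta$ **flat** if $\|U_k\|_\infty\le5/\sqrt{N_k}$ for all $k$.

### 2.2. Precision Representations

A **format** is a finite set $F\subset[-1,1]$ containing $0$. It has $b$ bits if $|F|\le2^b$, and it is **unclipped** if $\pm1\in F$. Let $q_F(x)$ be the element of $F$ nearest to $x$, with ties broken away from zero. Then $xq_F(x)\ge0$ and $|q_F(x)|\le2|x|$. An array is quantized by
$$Q_F(X)=\|X\|_\infty\,q_F\big(X/\|X\|_\infty\big),\qquad Q_F(0)=0 .$$

The midpoints of consecutive elements of $F$ are its **thresholds**. They lie in $(-1,1)\setminus\{0\}$, and $q_F$ is locally constant away from them. We say that $F$ has a **$(\tau,\omega)$-gap** if, on each side of $0$, it has a threshold $x$ with $|x|\ge\tau$ at which $q_F$ jumps by at least $\omega|x|$.

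Two families are of particular interest.

- For $b\ge2$ and an integer $L\ge2^{b-1}-1$, let $\mathtt{INT}_{b,L}=\{j/L:-2^{b-1}\le j<2^{b-1}\}\cap[-1,1]$. Up to tie-breaking, this gives the quantizer of [15, Section 5.1]. We write $\mathtt{INT}_b$ for the unclipped case $L=2^{b-1}-1$.
- For integers $p,e\ge1$, let $\mathtt{FP}_{p,e}$ consist of $0$ and the numbers with $p$ significant binary digits and modulus in $[2^{-e},1]$. It has $e2^p+3$ elements and unit roundoff $u=2^{-p}$.

## 3. Mixed-Precision Iteration and Main Result

### 3.1. Mixed-Precision Gradient

Let $\mathcal A=[\![\Theta^*]\!]$, $\mathcal M=[\![\Theta]\!]-\mathcal A$ and $f(\Theta)=\|\mathcal M\|^2$. Given formats $F_M$ and $F_V$ for the two operands, we study
$$\Theta^{s+1}=\Theta^s-\alpha_s\widehat G(\Theta^s),\qquad \widehat G_k=Q_{F_M}(\mathcal M_{[k]})\,Q_{F_V}(V_k),\quad k=1,\dots,m.\tag{3.1}$$
For $F_M=F_V$, $\widehat G$ is the gradient of [15, Algorithm 3.2] with all indices sampled and the higher-precision quantizer $\mathtt Q_1$ taken to be exact.

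We call (3.1) **locally convergent at $\Theta^*$** if some sequence of positive learning rates has the following property. For every neighborhood $O$ of $\Theta^*$, all runs that start sufficiently close to $\Theta^*$ stay in $O$ and satisfy $f(\Theta^s)\to0$.

### 3.2. Optimal Word Length

Let $\mathcal C_\epsilon(r)$ be the set of $\epsilon$-orthogonal decompositions with at most $r$ terms and all $N_k\le r^2$.

**Theorem 3.1.** *For each $m\ge3$ there is $\epsilon_m>0$ such that the following holds for $0<\epsilon\le\epsilon_m$ and all sufficiently large $r$. The $O(1)$ terms depend only on $m$ and $\epsilon$.*

*(i) The least $b$ for which some unclipped $b$-bit format $F_M=F_V$ makes (3.1) locally convergent at every member of $\mathcal C_\epsilon(r)$ is*
$$\tfrac14\log_2r+\log_2\log_2r+O(1).$$
*A floating-point format attains this bound.*

*(ii) The least $b$ for which $F_M=F_V=\mathtt{INT}_b$ makes (3.1) locally convergent at every flat member of $\mathcal C_\epsilon(r)$ is*
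$$\tfrac12\log_2r+O(1).$$

The proof is in Section 4.5. It shows that in floating point the obstruction is the *product* of the two rounding errors. This term is of second order in $u$, but its size relative to the gradient can reach $u^2\sqrt r$.

## 4. Convergence Analysis

This section first states the divergent examples. We then record some local estimates and prove convergence in floating point and in fixed point.

### 4.1. Repelling Decompositions

**Theorem 4.1.** *For every $\epsilon\in(0,1)$ there is $K=K(m,\epsilon)$ with the following property. Let $R$ be a power of $3$. Suppose that $F_M$ has a $(\tau_M,\omega_M)$-gap, $F_V$ has a $(\tau_V,\omega_V)$-gap, and*
$$\min\{\tau_M,\ \tau_V,\ \omega_M\omega_V\}\ge K/\sqrt R.\tag{4.1}$$
*Then there exist*

- *an $\epsilon$-orthogonal $\Theta^\circ$ with $R+1$ terms and all $N_k\le7R$, which is flat if $\tau_V\ge1/2$,*
- *a direction $Z\ne0$ with entries in $\{0,\pm1\}$, supported on one row of the first factor,*
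- *numbers $\gamma>0$ and $0<\rho\le1/2$,*

*such that, whenever $\|\Theta^*-\Theta^\circ\|<\rho$ and $\Theta=\Theta^*+t(Z+X)$ with $0<t<\rho$ and $\|X\|<\rho$,*
$$\widehat G(\Theta)=-\lambda Z\ \text{ for some }\lambda\ge\gamma t,\qquad f(\Theta)\ge\gamma t^2.\tag{4.2}$$

*Proof.* See Appendix A. ∎

**Corollary 4.2.** *In Theorem 4.1, the iteration (3.1) is not locally convergent at any $\Theta^*$ with $\|\Theta^*-\Theta^\circ\|<\rho$. This remains true if $\widehat G$ is replaced by $\operatorname{sign}\widehat G$, or if any rows of $U_2,\dots,U_m$ are frozen.*

*Proof.* Start from $\Theta^*+t_0(Z+X)$, where $\|X\|<\rho$ and $t_0>0$ is arbitrarily small. By (4.2) and induction,
$$\Theta^s=\Theta^*+t_s\big(Z+(t_0/t_s)X\big),\qquad t_{s+1}\ge(1+\gamma\alpha_s)t_s,$$
as long as $t_s<\rho$. If $t_s$ stays below $\rho$, then $f(\Theta^s)\ge\gamma t_0^2$ for all $s$. Otherwise some iterate is at distance at least $\rho/2$ from $\Theta^*$. For the sign update, $\operatorname{sign}\widehat G=-Z$, and the same argument applies with $t_{s+1}=t_s+\alpha_s$. The factors $U_2,\dots,U_m$ do not move, so freezing their rows has no effect. ∎

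### 4.2. Local Geometry

Let $\mathcal D_l$ be the difference between the $l$th rank-one terms of $\Theta$ and $\Theta^*$, and put $d_l=\|\mathcal D_l\|$. Let $J_l$ be the derivative of the $l$th term of $\Theta$ with respect to its $m$ vectors. Thus $J_l^T\mathcal T=(\mathcal T_{[k]}V_k(:,l))_{k=1}^m$, and $J=[J_1,\dots,J_r]$ is the derivative of $[\![\Theta]\!]$. For $w\in\mathbb R^r$, put
$$\mathcal M(w)=\sum_lw_l\,\mathcal D_l/d_l,$$
with $0/0=0$, so that $\mathcal M=\mathcal M(d)$. Let $\mathcal S$ be the set of column rescalings of $\Theta^*$ that preserve every rank-one term.

**Lemma 4.3.** *Let $\Theta^*$ be $\epsilon$-orthogonal and $\|\Theta-\Theta^*\|\le\epsilon$, where $\epsilon$ is sufficiently small in terms of $m$. Then:*

*(a) $\|J_l^T\mathcal D_l\|\ge cd_l$.*

*(b) $\|\mathcal M(w)\|\le C\|w\|$.*

*(c) The numbers $y_l=\|J_l^T(\mathcal M(w)-w_l\mathcal D_l/d_l)\|$ satisfy $\|y\|\le C\epsilon\|w\|$ and $\|y\|_\infty\le C\epsilon\|w\|_\infty$.*

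*(d) Let $j\ne k$, and let $E$ be the reshaping of $x\in\mathbb R^{N/N_k}$ into a matrix with rows indexed by mode $j$. Then $\|\mathcal M(w)_{[k]}x\|\le C\|w\|_\infty\sum_{i\le r}\sigma_i(E)$.*

*(e) $\operatorname{dist}(\Theta,\mathcal S)\le C\|\mathcal M\|$.*

*Proof.* (a) Fix $l$, and let $u_k,u_k^*$ be the $l$th columns of $U_k,U_k^*$. For $k\ge2$, let $\gamma_ku_k^*$ be the orthogonal projection of $u_k$ onto the line through $u_k^*$. Put $\gamma_1=(\gamma_2\cdots\gamma_m)^{-1}$. Then all $\gamma_k=1+O(\epsilon)$. Let $x_k=u_k-\gamma_ku_k^*$.

Contract $\mathcal D_l$ with $u_j^*$ in every mode $j\ne k$, and if $k\ge2$, project the result onto the orthogonal complement of $u_k^*$. This gives $x_k\prod_{j\ne k}\langle u_j,u_j^*\rangle$. Hence $\|x_k\|\le2d_l$. For $x=(x_1,\dots,x_m)$ we have $\mathcal D_l=J_lx+O(d_l^2)$, and $d_l\le C\epsilon$. Therefore
$$\|J_l^T\mathcal D_l\|\,\|x\|\ge\langle\mathcal D_l,J_lx\rangle\ge d_l^2/2 .$$

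(b) Let $\bar U_k$ be $U_k^*$ with its columns rescaled as in (a). By telescoping, $\mathcal M(w)$ is a sum of $m$ tensors $[\![Y_1,\dots,Y_m]\!]$. In the $i$th tensor, column $l$ of $Y_i$ has norm at most $2|w_l|$. Every other $Y_j$ equals $U_j$ or $\bar U_j$, so $\|Y_j-U_j^*\|_2\le C\epsilon$. It suffices to prove (b)–(d) for one such tensor. Its norm is at most $\|Y_i\|\,\|\odot_{j\ne i}Y_j\|_2\le C\|w\|$.

(c) Put $H_j=Y_j^TU_j$. For $j\ne i$ we have $\|H_j-I\|_2\le C\epsilon$, so the off-diagonal part of every row and column of $H_j$ has norm at most $C\epsilon$. The mode-$k$ block to be estimated is
$$\sum_{l'\ne l}Y_k(:,l')\prod_{j\ne k}H_j(l',l).$$
If $k=i$, its norm is at most $2\sum_{l'\ne l}|w_{l'}|\prod_{j\ne i}|H_j(l',l)|$. The product has at least two factors, since $m\ge3$. By Cauchy–Schwarz, the matrix of these off-diagonal products has row and column sums $O(\epsilon^2)$, which gives both bounds.

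If $k\ne i$, choose $j\notin\{i,k\}$. The squared norm of the block is at most $C\sum_{l'\ne l}w_{l'}^2H_j(l',l)^2$. Summing or maximizing over $l$ gives both bounds.

(d) For a unit vector $z$, the contraction of $[\![Y_1,\dots,Y_m]\!]$ with $z$ in mode $k$ reshapes to
$$P=Y_j\operatorname{diag}(Y_k^Tz)\,Y'^T,\qquad Y'=\odot_{j'\ne j,k}Y_{j'} .$$
For unit vectors $z',z''$ we have $z'^TPz''=\sum_l(Y_k^Tz)_l(Y_j^Tz')_l(Y'^Tz'')_l$. One of these three vectors has entries at most $C\|w\|_\infty$, and the other two have Euclidean norm at most $C$. Thus $\|P\|_2\le C\|w\|_\infty$. Since $\operatorname{rank}P\le r$, von Neumann's trace inequality gives $|\langle P,E\rangle|\le\|P\|_2\sum_{i\le r}\sigma_i(E)$.

(e) By (a) and (c), $\|J^T\mathcal M\|\ge c\|d\|$. Also $\|J\|_2\le C$, and the proof of (a) gives $\operatorname{dist}(\Theta,\mathcal S)\le C\|d\|$. ∎

### 4.3. Convergence in Floating Point

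Each column of $V_k$ reshapes to a rank-one matrix. We show that the singular values of its rounding error decay, whatever the dimensions. Let $\mathrm{fl}$ denote rounding to $p$ significant digits with unbounded exponent, and let $u=2^{-p}$. The proof adapts a blocking argument for monotone matrices [2, 10].

**Lemma 4.4.** *For real vectors $x,y$, the matrix $E=\mathrm{fl}(xy^T)-xy^T$ satisfies*
$$\sigma_j(E)\le\frac{13\sqrt u}{j}\,\|x\|\,\|y\|\qquad\text{for all }j\ge1 .$$

*Proof.* Discard zero entries. Let $\hat x_i,\hat y_j\in[1,2)$ be the significands of $|x_i|,|y_j|$, and put $\varphi(v)=\mathrm{fl}(v)/v-1$. Then $E_{ij}=x_iy_j\varphi(\hat x_i\hat y_j)$ and $|\varphi|\le u$. For $1\le v\le v'\le4$,
$$|\varphi(v')-\varphi(v)|\le\mathrm{fl}(v')-\mathrm{fl}(v)+2(v'-v).$$
So $\varphi$ has total variation at most $9$ on $[1,4]$.

Let $\hat x(s)$ be the nondecreasing step function on $[0,1]$ that takes the value $\hat x_i$ on an interval of length $x_i^2/\|x\|^2$. Define $\hat y(t)$ likewise. The integral operator with kernel $\varphi(\hat x(s)\hat y(t))$ has the same nonzero singular values $\hat\sigma_j$ as $E/(\|x\|\|y\|)$.

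Split $[0,1]$ into $n$ equal intervals, and replace $s$ by the left endpoint of its interval. The new kernel has rank at most $n$. For each $t$, the change is at most $2u$ pointwise and at most $9/n$ in $L^1(ds)$. Hence
$$n\hat\sigma_{2n}^2\le\sum_{j>n}\hat\sigma_j^2\le18u/n .$$
For $j\ge2$, take $n=\lfloor j/2\rfloor\ge j/3$. For $j=1$, use $\hat\sigma_1\le u$. ∎

**Theorem 4.5.** *There is $\epsilon_m>0$ with the following property. Let $\Theta^*$ be $\epsilon_m$-orthogonal with $r$ terms. Let $F_M,F_V$ be floating-point formats, each with $e\ge p+\log_2N$, whose unit roundoffs satisfy*
$$u_M\le\epsilon_m,\qquad\sqrt{u_V}\,(1+\ln r)\le\epsilon_m,\qquad u_Mu_V\sqrt r\le\epsilon_m^2.\tag{4.3}$$
*If $\alpha_s=\alpha\in(0,c]$ and $\|\Theta^0-\Theta^*\|\le c/\sqrt r$, then for all $s$,*
$$\|\Theta^s-\Theta^*\|\le C\sqrt r\,\|\Theta^0-\Theta^*\|,\qquad f(\Theta^s)\le Cr(1-c\alpha)^s\|\Theta^0-\Theta^*\|^2 .$$

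*Proof.* Write $\epsilon=\epsilon_m$ and $\theta=\max\{u_V/\epsilon,\,r^{-1/2}\}\le1$. By (4.3), $u_V\le\epsilon\theta$ and $\theta u_M\sqrt r\le\epsilon$. We measure $d$ by Peetre's $K$-functional [1],
$$\|w\|_\theta=\min_{w=w'+w''}\big(\|w'\|_\infty+\theta\|w''\|\big).$$
This norm is monotone in the absolute values of the entries, and $r^{-1/2}\|w\|\le\|w\|_\theta\le\|w\|$.

*Rounding errors.* Suppose $\|\Theta-\Theta^*\|\le\epsilon$. Put $\mathcal E=Q_{F_M}(\mathcal M)-\mathcal M$ and $E_k=Q_{F_V}(V_k)-V_k$. On $[-1,1]$, each $q_F$ differs from the corresponding $\mathrm{fl}$ by at most $2^{-e}\le u/N$. Underflow therefore changes a column of $E_k$ by at most $Cu_V$ in the norm $\|\cdot\|_1$, which dominates the nuclear norm of any reshaping. It follows that
$$\|\mathcal E\|\le2u_M\|\mathcal M\|,\qquad\|E_k(:,l)\|\le Cu_V .$$
By Lemma 4.4, the $r$ largest singular values of the reshaped column $E_k(:,l)$ sum to at most $C\sqrt{u_V}(1+\ln r)\le C\epsilon$.

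*Gradient error.* Let $\hat g_l$ collect the $l$th columns of $\widehat G$, and put $h_l=\|\hat g_l-J_l^T\mathcal D_l\|$. The mode-$k$ block of this difference is
$$(\mathcal M-\mathcal D_l)_{[k]}V_k(:,l)+\mathcal M_{[k]}E_k(:,l)+\mathcal E_{[k]}V_k(:,l)+\mathcal E_{[k]}E_k(:,l).$$
Take a minimizing split $d=w'+w''$, so that $\mathcal M=\mathcal M(w')+\mathcal M(w'')$. For each of the four terms, consider the vector of its norms, indexed by $l$.

1. The first vector has $\theta$-norm at most $C\epsilon\|d\|_\theta$, by Lemma 4.3(c).
2. The second has entries at most $C\epsilon\|w'\|_\infty+Cu_V\|w''\|\le C\epsilon\|d\|_\theta$, by Lemma 4.3(d) and (b).
3. The third has Euclidean norm at most $Cu_M\|d\|$. Its $\theta$-norm is thus at most $C\theta u_M\sqrt r\|d\|_\theta\le C\epsilon\|d\|_\theta$.
4. The fourth has entries at most $Cu_Mu_V\sqrt r\|d\|_\theta\le C\epsilon\|d\|_\theta$.

Consequently
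$$\|h\|_\theta\le C\epsilon\|d\|_\theta.\tag{4.4}$$

*One step.* Suppose also that $\sqrt r\|d\|_\theta\le1$, so that all $h_l\le1$. After one step,
$$\mathcal D_l^+=\mathcal D_l-\alpha J_l\hat g_l+O(\alpha^2\|\hat g_l\|^2),\qquad\|\hat g_l\|\le Cd_l+h_l .$$
For small $\alpha$, we have $\|\mathcal D_l-\alpha J_lJ_l^T\mathcal D_l\|^2\le d_l^2-\alpha\|J_l^T\mathcal D_l\|^2$. With Lemma 4.3(a), this gives $d_l^+\le(1-c\alpha)d_l+C\alpha h_l$. For small enough $\epsilon$, (4.4) yields
$$\|d^+\|_\theta\le(1-c\alpha)\|d\|_\theta .$$

*Induction.* The step has length at most $C\alpha\sqrt r\|d\|_\theta$, and $\|d^0\|_\theta\le C\|\Theta^0-\Theta^*\|$. The total length of the steps is therefore at most $C\sqrt r\|\Theta^0-\Theta^*\|$. If the constant in the initial condition is small, both suppositions hold at every step. Finally, $f(\Theta^s)\le Cr\|d^s\|_\theta^2$ by Lemma 4.3(b). ∎

### 4.4. Convergence in Fixed Point

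An integer format can erase most of the residual when a few entries are large. We therefore compare all errors with the *rounded* residual.

**Theorem 4.6.** *Let $\Theta^*$ be flat and $\epsilon_m$-orthogonal with $r$ terms, where $\epsilon_m$ is sufficiently small. Let $F_M=F_V=\mathtt{INT}_b$ with $L=2^{b-1}-1\ge C\sqrt r$, and let $\alpha_s=\alpha\in(0,c]$. Then (3.1) is locally convergent at $\Theta^*$, and near $\Theta^*$ each step multiplies $\operatorname{dist}(\Theta,\mathcal S)$ by at most $1-c\alpha/N$.*

*Proof.* Let $X=(X_1,\dots,X_m)$ be the difference between $\Theta$ and a nearest point of $\mathcal S$. Put $\mathcal Y=Q_{F_M}(\mathcal M)$ and $\delta=\|\mathcal M\|_\infty/L$. By Lemma 4.3(e),
$$\|\mathcal Y\|\ge\|\mathcal M\|_\infty\ge c\|X\|/\sqrt N.\tag{4.5}$$
The remainder $\mathcal M-JX$ is quadratic in $X$, so its norm is at most $\delta/4$ sufficiently near $\Theta^*$. Also $\langle\mathcal M,\mathcal Y\rangle\ge\|\mathcal Y\|^2/2$. Hence
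$$\|JX-\mathcal Y\|_\infty\le\delta,\qquad\langle JX,\mathcal Y\rangle\ge\|\mathcal Y\|^2/4 .$$

Fix $k$, put $n=N/N_k$, and let $x_i,y_i$ be the rows of $X_k,\mathcal Y_{[k]}$. With $*$ denoting the entrywise product,
$$(JX)_{[k]}V_k=X_kV_k^TV_k+U_k\sum_{j\ne k}(X_j^TU_j)*H_{jk},$$
where $H_{jk}$ is the entrywise product of the matrices $U_i^TU_i$ with $i\ne j,k$. The columns of $H_{jk}$ have norm at most $C$, and $\|U_k\|_\infty\le CN_k^{-1/2}$ near $\Theta^*$. By Cauchy–Schwarz, each row of the last term has norm at most $CN_k^{-1/2}\|X\|$. Since $\|X\|\le C\|\mathcal M\|\le C(\|\mathcal Y\|+\delta\sqrt N)$, we obtain
$$\|x_i\|\le C\big(\|y_i\|+N_k^{-1/2}\|\mathcal Y\|+\delta\sqrt n\big).$$

The entries of $E_k=Q_{F_V}(V_k)-V_k$ are at most $C/(L\sqrt n)$ in modulus. Moreover $\|y_i\|_1\le\sqrt n\|y_i\|$, and $\delta\|y_i\|_1\le\|y_i\|^2$ because the entries of $\mathcal Y$ are multiples of $\delta$. Therefore
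$$|\langle X_k,\mathcal Y_{[k]}E_k\rangle|\le\frac{C\sqrt r}{L\sqrt n}\sum_i\|x_i\|\,\|y_i\|_1\le\frac{C\sqrt r}{L}\|\mathcal Y\|^2 .$$
It follows that
$$\langle X,\widehat G\rangle=\langle JX,\mathcal Y\rangle+\sum_k\langle X_k,\mathcal Y_{[k]}E_k\rangle\ge\|\mathcal Y\|^2/8 .$$

Since $\|E_k\|\le C\sqrt r/L$, we also have $\|\widehat G\|\le C\|\mathcal Y\|\le C\|X\|$. Thus $\|X-\alpha\widehat G\|^2\le\|X\|^2-c\alpha\|\mathcal Y\|^2$, and (4.5) gives the contraction. The steps have total length at most $CN\|\Theta^0-\Theta^*\|$. So the iterates stay in any prescribed neighborhood if they start close enough. ∎

### 4.5. Proof of Theorem 3.1

*Upper bounds.* For (i), take $p=\lceil\frac14\log_2r+C\rceil$ and $e=p+\lceil2m\log_2r\rceil$. Condition (4.3) holds for all ranks up to $r$, because $r^{-1/8}(1+\ln r)$ is bounded. Theorem 4.5 applies, and $\mathtt{FP}_{p,e}$ has $O(r^{1/4}\log r)$ elements. For (ii), apply Theorem 4.6.

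*Lower bounds.* Let $R$ be the largest power of $3$ below $r$. Then $R\ge r/3$, and the examples of Theorem 4.1 lie in $\mathcal C_\epsilon(r)$.

For (i), let $F$ be an unclipped $b$-bit format. List its largest elements as
$$1=v_1>\dots>v_n\ge R^{-1/4}>v_{n+1}\ge0 .$$
The $n\le2^b$ ratios $v_{i+1}/v_i$ have product less than $R^{-1/4}$. So one of them is at most $\exp(-2^{-b}\ln R/4)$. The same argument applies on the negative side. Since $1-e^{-y}\ge\frac12\min\{1,y\}$ for $y\ge0$, the format has a $(\tau,\omega)$-gap with
$$\tau=\tfrac12R^{-1/4},\qquad\omega=\tfrac18\min\{1,2^{-b}\ln R\}.$$
For large $r$, condition (4.1) therefore holds whenever $2^b\le R^{1/4}\ln R/(8\sqrt K)$. Corollary 4.2 gives the bound.

For (ii), $\mathtt{INT}_b$ has a $(1/2,1/L)$-gap at its outermost thresholds and a $(1/(2L),1)$-gap at its innermost ones. Use the first for $F_V$ and the second for $F_M$. Then (4.1) holds whenever $L\le\sqrt R/(2K)$, and the example is flat. ∎

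**Remark 4.7 (Clipped integers).** Every $\mathtt{INT}_{b,L}$ has a $(1/(2L),1)$-gap. So the lower bound $b\ge\frac12\log_2r-O(1)$ on $\mathcal C_\epsilon(r)$ also holds for clipped integers with $L\le3\cdot2^b$. The scale constants used in [15] are in this range.

**Remark 4.8 (Unequal precisions).** The format $\mathtt{FP}_{p,e}$ has a $(1/2,2^{-p})$-gap. If the operands have $p_M$ and $p_V$ significant digits, local convergence on $\mathcal C_\epsilon(r)$ therefore requires $p_M+p_V\ge\frac12\log_2r-O(1)$. By Theorem 4.5, $p_M+p_V\ge\frac12\log_2r+C$ suffices, provided that $p_M\ge C$, $p_V\ge2\log_2\log_2r+C$, and the exponent ranges are as stated there. Within these limits, only the sum of the two precisions matters.

## 5. Conclusion

We have determined the worst-case word length for local convergence of full-gradient, round-to-nearest CP decomposition on nearly orthogonal tensors. Floating point is optimal among all unclipped formats up to a bounded number of bits. The integer formats of [15] need asymptotically twice as many bits. We have not determined the optimal word length for factors that are far from orthogonal, nor proved matching upper bounds for sampled blocks.

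## Appendix A. Proof of Theorem 4.1

The construction makes the rounding errors of both operands have nonzero means. The product of these means then outweighs the true gradient. We first build orthonormal factors for which each operand takes a bounded number of values. We then place one value of each next to a threshold.

### A.1. Factors with Quadratic Phases

Quadratic phases over finite fields are familiar from mutually unbiased bases [12]. By (4.1), $R\ge K^2$, so we may assume that $R$ is large. Let $\mathbb F$ be the field with $R$ elements, $\operatorname{Tr}:\mathbb F\to\mathbb F_3$ its trace, and $\chi$ its quadratic character. Put $\zeta=e^{2\pi\mathrm i/3}$. In characteristic $3$, the evaluation of quadratic Gauss sums [7, Theorems 5.15 and 5.33] reads
$$\sum_{l\in\mathbb F}\zeta^{\operatorname{Tr}(al^2+\xi l)}=\chi(a)\,\mathfrak g\,\zeta^{-\operatorname{Tr}(\xi^2/a)}\qquad(a\ne0),\tag{A.1}$$
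where $\mathfrak g$ depends only on $\mathbb F$ and $|\mathfrak g|=\sqrt R$.

Fix $a_2,\dots,a_m\in\mathbb F$ that are linearly independent over $\mathbb F_3$. The parameters $\nu\in\mathbb F\setminus\{0\}$ and $\phi=(\phi_2,\dots,\phi_m)\in\mathbb R^{m-1}$ will be chosen later. Put $h=\sqrt{2/(3R)}$. For $k\ge2$, let $B_k$ have rows indexed by $(\xi_k,z_k)\in\mathbb F\times\mathbb F_3$, columns indexed by $l\in\mathbb F$, and entries
$$h\cos\big(\phi_k+\tfrac{2\pi}3t_k(l)\big),\qquad t_k(l)=\operatorname{Tr}(\nu a_kl^2+\xi_kl)+z_k .$$
A row of $B_2\odot\cdots\odot B_m$ is indexed by a tuple $\iota=(\xi,z)\in\mathbb F^{m-1}\times\mathbb F_3^{m-1}$. Its $l$th entry is $h^{m-1}v_{t(l)}(\phi)$, where
$$v_t(\phi)=\prod_{k=2}^m\cos\big(\phi_k+\tfrac{2\pi}3t_k\big)=2^{1-m}\sum_{\varsigma\in\{\pm1\}^{m-1}}\zeta^{\varsigma\cdot t}e^{\mathrm i\varsigma\cdot\phi}.\tag{A.2}$$
Let $\mathcal V=\{v_t:t\in\mathbb F_3^{m-1}\}$.

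**Lemma A.1.**

*(a) Each $B_k$ has orthonormal columns. Every translation $l\mapsto l+l_0$ of its columns is induced by a permutation of its rows.*

*(b) For every $\iota$ and every $\Phi:\mathbb F_3^{m-1}\to\mathbb R$, the average of $\Phi(t(l))$ over $l$ differs from the average of $\Phi$ by at most $C\|\Phi\|_\infty/\sqrt R$.*

*(c) There is a family $\mathcal W$ of at most $C$ real trigonometric polynomials, independent of $\nu$, such that*
$$w_\iota:=\chi(\nu)R^{-1/2}\sum_lv_{t(l)}\in\mathcal W\quad\text{for every }\iota .$$
*Each member of $\mathcal W$ occurs for a fraction $1/|\mathcal W|+O(R^{-1/2})$ of the tuples $\iota$.*

*(d) In each of $\mathcal V$ and $\mathcal W$, the members are nonzero and pairwise nonproportional over $\mathbb R$. At every $\phi$, their largest modulus lies in $[2^{-(m-1)/2},1]$.*

*Proof.* (a) For $l\ne l'$ and a uniformly random row, $(t_k(l),t_k(l'))$ is uniform on $\mathbb F_3^2$. The cosine has mean $0$ and mean square $1/2$ over $\mathbb F_3$, which gives orthonormality. The translation is induced by
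$$(\xi_k,z_k)\mapsto\big(\xi_k+2\nu a_kl_0,\ z_k+\operatorname{Tr}(\nu a_kl_0^2+\xi_kl_0)\big).$$

(b) Expand $\Phi$ in characters. Since the $a_k$ are independent, every nontrivial character gives a sum of the form (A.1), up to a phase.

(c) By (A.1) and (A.2),
$$w_\iota(\phi)=2^{1-m}\frac{\mathfrak g}{\sqrt R}\sum_\varsigma\chi(\varsigma\cdot a)\,\zeta^{j_\varsigma}e^{\mathrm i\varsigma\cdot\phi},\qquad j_\varsigma=\varsigma\cdot z-\operatorname{Tr}\frac{(\varsigma\cdot\xi)^2}{\nu\,(\varsigma\cdot a)}.\tag{A.3}$$
So $w_\iota$ depends on $\iota$ and $\nu$ only through the vector $j=(j_\varsigma)$ over $\mathbb F_3$.

Let $\Lambda$ be the space of vectors $(\lambda_\varsigma)$ over $\mathbb F_3$ for which both the linear form $\sum\lambda_\varsigma\,\varsigma\cdot z$ and the quadratic form $\sum\lambda_\varsigma(\varsigma\cdot\xi)^2/(\varsigma\cdot a)$ vanish identically. This space does not depend on $\nu$, and $j\in\Lambda^\perp$ for every $\iota$.

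For $\lambda\notin\Lambda$, the average of $\zeta^{\lambda\cdot j}$ over $\iota$ has modulus at most $R^{-1/2}$. Indeed, it is zero if the linear form is nonzero. Otherwise, diagonalize the quadratic form and apply (A.1). By Fourier inversion, each point of $\Lambda^\perp$ occurs with frequency $1/|\Lambda^\perp|+O(R^{-1/2})$. Let $\mathcal W$ consist of the functions (A.3) with $j\in\Lambda^\perp$. For large $R$ each of them occurs, so each is real.

(d) In either family, the coefficients of $e^{\mathrm i\varsigma\cdot\phi}$ are nonzero, and corresponding coefficients of two members differ by cube roots of unity. A real proportionality factor must therefore be $1$. This forces equal vectors $j$, or equal vectors $t$ because the sign vectors span $\mathbb F_3^{m-1}$.

All members are bounded by $1$, by (A.2) and (A.3). The mean of $v_t^2$ over $t$ is $2^{1-m}$. By (a), so is the mean of $w_\iota^2$ over $\iota$. ∎

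**Lemma A.2.** *There is $\phi$ such that the following holds for both $(\mathcal U,F,\tau,\omega)=(\mathcal V,F_V,\tau_V,\omega_V)$ and $(\mathcal W,F_M,\tau_M,\omega_M)$. There are $\bar\tau\in[\tau,1)$, a nonempty open interval $I\subset[\bar\tau/2,C\bar\tau]$, and a number $\mu$ with $|\mu|\ge c\,\omega\bar\tau$, such that for all $x\in I$,*
$$x\max_{y\in\mathcal U}|y(\phi)|<1,\qquad\frac1{|\mathcal U|}\sum_{y\in\mathcal U}q_F(xy(\phi))=\mu .$$

*Proof.* Choose $\phi$ so that $\vartheta y(\phi)\ne\vartheta'y'(\phi)$ for all distinct members $y,y'$ of either family and all thresholds $\vartheta,\vartheta'$ of the corresponding format. By Lemma A.1(d), this excludes only the zeros of finitely many nonzero trigonometric polynomials.

Let $y^*$ be a value of largest modulus. Take a threshold of the gap with the sign of $y^*$, and call its modulus $\bar\tau$. At $x_0=\bar\tau/|y^*|$, exactly one of the numbers $x_0y(\phi)$ is a threshold. The average in the statement is therefore a step function of $x$ that jumps by at least $\omega\bar\tau/|\mathcal U|$ at $x_0$. On a short interval on one side of $x_0$, it is constant and has modulus at least half this jump. ∎

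### A.2. The Example

Fix $\phi$ as in Lemma A.2, and mark the resulting quantities with subscripts $M$ and $V$. Choose $\nu$ so that
$$\sigma:=\chi(\nu)=-\operatorname{sign}(\mu_M\mu_V).$$
This is possible because $\mathcal V$ and $\mathcal W$ do not depend on $\nu$. For $x_M\in I_M$ and $x_V\in I_V$, put
$$\beta=(\sqrt R\,x_M)^{-1/(m-1)}\le(2/K)^{1/(m-1)} .$$
Let $g\in\mathbb R^{3R}$ be a unit vector with $\|g\|_\infty=hx_V^{-1/(m-1)}$. It exists, because $R^{-1/2}\le x_V\le2^{(m-1)/2}$ places this number in $[(3R)^{-1/2},1]$. Define
$$U_1^\circ=\begin{bmatrix}\mathbf 0^T\\P\end{bmatrix},\qquad U_k^\circ=\begin{bmatrix}B_k&\mathbf 0\\h\beta\,\mathbf 1^T&0\\\mathbf 0&g\end{bmatrix}\quad(k\ge2),$$
where $P$ is the orthogonal discrete cosine matrix of order $R+1$. Its entries are at most $\sqrt{2/(R+1)}$ in modulus. The constant rows will set the scale of the residual, and $g$ will set the scale of $V_1$.

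For $k\ge2$, we have $\|U_k^{\circ T}U_k^\circ-I\|_2=2\beta^2/3$. So $\Theta^\circ$ is $\epsilon$-orthogonal when $K$ is large. If $\tau_V\ge1/2$, then $\|U_k^\circ\|_\infty\le2h<5/\sqrt{7R}$ for $k\ge2$, and $\Theta^\circ$ is flat.

Let $Z$ have $\sigma(1,\dots,1,0)$ as the first row of its first factor, and zeros elsewhere. Let $\mathcal M^\circ=J(\Theta^\circ)Z$. This tensor is supported on the slice $i_1=1$, where it equals $\sigma\sum_{l\in\mathbb F}V_1^\circ(:,l)$.

The slice vanishes at every index tuple that uses a row of the $g$-block. Call the other tuples *main*, *mixed* or *corner*, according to whether none, some but not all, or all of their $m-1$ rows are the constant row. The last column of $V_1^\circ$ vanishes at these tuples. With $\kappa=h^{m-1}$, the other entries are as follows. The mixed estimate for $\mathcal M^\circ$ is Lemma A.1(b), applied to a nonempty product of cosines.

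| Tuples | Number | $\mathcal M^\circ$ | $V_1^\circ(\cdot,l)$, $l\in\mathbb F$ |
|---|---|---|---|
| main | $(3R)^{m-1}$ | $\kappa\sqrt R\,w_\iota(\phi)$ | $\kappa\,v_{t(l)}(\phi)$ |
| mixed | $O(R^{m-2})$ | $O(\kappa\beta\sqrt R)$ | $O(\kappa\beta)$ |
| corner | $1$ | $\sigma\kappa\sqrt R/x_M$ | $\kappa\beta^{m-1}$ |

The last column of $V_1^\circ$ has largest absolute entry $\kappa/x_V$. By Lemma A.2 and the smallness of $\beta$,
$$\|\mathcal M^\circ\|_\infty=\kappa\sqrt R/x_M,\qquad\|V_1^\circ\|_\infty=\kappa/x_V .$$

After normalization, the corner entry of $\mathcal M^\circ$ is $\pm1$. Every other entry is a constant times a positive power of $x_M$. Fix $x_M\in I_M$ so that none of them is a threshold. The normalized entries of $V_1^\circ$ in the table are then constants times $x_V$. Fix $x_V\in I_V$ so that none of these is a threshold either.

### A.3. The Rounded Gradient

Summing over the tuples in the table, put
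$$\Gamma_l=\sum_\iota q_{F_M}\!\left(\frac{\mathcal M^\circ(1,\iota)}{\|\mathcal M^\circ\|_\infty}\right)q_{F_V}\!\left(\frac{V_1^\circ(\iota,l)}{\|V_1^\circ\|_\infty}\right).$$
This is zero for the last column. The row permutations of Lemma A.1(a) fix $\mathcal M^\circ$, so $\Gamma_l$ has the same value $\Gamma$ for all $l\in\mathbb F$. We compute $\Gamma$ by averaging over $l$.

At each main tuple, Lemma A.1(b) shows that the second factor averages over $l$ to $\mu_V+O(\bar\tau_V/\sqrt R)$. The first factor is $O(\bar\tau_M)$, and by Lemma A.1(c) its average over the main tuples is $\mu_M+O(\bar\tau_M/\sqrt R)$. Each mixed tuple contributes $O(\bar\tau_M\bar\tau_V)$. The corner contributes $O(\bar\tau_V)$, which is $O(\sqrt R\,\bar\tau_M\bar\tau_V)$ by (4.1). Altogether,
$$\Gamma=(3R)^{m-1}\Big(\mu_M\mu_V+O\big(\bar\tau_M\bar\tau_V/\sqrt R\big)\Big).$$
By Lemma A.2 and (4.1), $|\mu_M\mu_V|\ge cK\bar\tau_M\bar\tau_V/\sqrt R$. For large $K$, the sign of $\Gamma$ is therefore $-\sigma$.

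Now let $\Theta^*$ and $\Theta=\Theta^*+t(Z+X)$ be as in the theorem. As $\rho\to0$, we have $\mathcal M/t\to\mathcal M^\circ$ and $V_k\to V_k^\circ$ uniformly. The rounding maps are locally constant away from thresholds, and in particular near $0$. So the following hold for small $\rho$.

- The rounded normalized residual is the same as for $\mathcal M^\circ$. It is supported on the tabulated tuples of the slice $i_1=1$.
- At those tuples, the rounded normalized $V_1$ is the same as for $V_1^\circ$.
- For $k\ge2$, the rows of $V_k$ with $i_1=1$ round to zero, because the first row of $U_1^\circ$ is zero.

Hence $\widehat G_k=0$ for $k\ge2$, and
$$\widehat G(\Theta)=-|\Gamma|\,\|\mathcal M\|_\infty\|V_1\|_\infty\,Z .$$
The numbers $\|\mathcal M\|_\infty/t$ and $\|V_1\|_\infty$ are bounded away from zero, which gives (4.2). ∎

**Remark A.3 (Sampled blocks).** The example also repels block-sampled iterates for exponentially many steps, after its dimensions are enlarged. Replace each row of $U_2^\circ,\dots,U_m^\circ$ by $T$ copies scaled by $T^{-1/2}$, and let the result be $\Theta^*$. This preserves the Gram matrices. At each step, sample uniformly a fixed fraction $\varrho$ of the indices in modes $2,\dots,m$, and at least two indices in mode $1$. Quantize on the sampled block, as in [15].

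Call a block good if it contains $(1\pm\eta)\varrho T$ copies of every replicated row. By Hoeffding's inequality for sampling without replacement [5], the first $S$ blocks are all good with probability at least $1-Se^{-c'T}$ for large $T$. Here $c'>0$ does not depend on $S$ or $T$.

Consider a good block at $\Theta^*+t(Z+X)$, where $t<\rho$, $\|X\|<\rho$, and $X$ is supported on the same row as $Z$. If that row is not sampled, the sampled residual is zero and nothing moves. If it is sampled, the normalized entries of $\mathcal M$ and $V_1$ are those of Section A.3. Each term of $\Gamma_l$ is then counted $(1+O(\eta))(\varrho T)^{m-1}$ times. The block also contains a nonzero row of $U_1^\circ$. After decreasing $\rho$, the rows of $V_k$ with $k\ge2$ and $i_1=1$ therefore still round to zero.

For small $\eta$, the sampled gradient is thus $-\lambda(Z+X')$, where $\lambda\ge\varrho^{m-1}\gamma t$ and $X'$ satisfies the same conditions as $X$. These conditions are convex, so the next iterate has the same form with a larger $t$. Starting from $\Theta^*+t_0Z$, the parameter $t$ never decreases during these $S$ steps until it reaches $\rho$.
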